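\documentclass[twocolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Deconstruction and conditional erasure from a single purity calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta, Brand\~{a}o, Majenz, and Wilde showed that the deconstruction cost and
the conditional erasure cost of a finite-dimensional state $\rho_{ABE}$ both
equal its conditional quantum mutual information $I(A;B|E)$. Their proof rests
on quantum state redistribution. We give a short, self-contained proof whose
only random-coding calculation is the expected purity of a state mixed by
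random Heisenberg--Weyl operators. This purity is a sum of two terms. One term
determines how much noise decouples $A$ from $BE$. The other determines how
much of that noise can be replaced by a unitary acting on $AE$ and a catalyst.
The difference of the two rates is $I(A;B|E)$. The proof uses no Haar integral
or two-design, no convex-split lemma, and no decoding measurement. It also
gives the full rate region for active and passive noise in conditional
erasure. For that task, maximally mixed states are understood to be maximally
mixed on a subspace, a convention that we show the theorem requires.
\end{abstract}

\maketitle

\section{Introduction}

Landauer's principle attaches a thermodynamic price to the erasure of
information \cite{L61}. Groisman, Popescu, and Winter used this idea to measure
correlations \cite{GPW05}. They asked how many random bits, spent on choosing
a local unitary, will turn many copies of a state $\rho_{AB}$ into a product
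state. The answer is the mutual information $I(A;B)_\rho$ per copy.

Berta, Brand\~{a}o, Majenz, and Wilde posed a conditional version of the
question \cite{BBMW,BBMWletter}. Alice now holds the systems $AE$ of many
copies of $\rho_{ABE}$, together with an uncorrelated catalyst. Her noise must
leave the state of $BE$ almost unchanged. In \textit{state deconstruction}, the
rest of her output must be recoverable from $E$. In \textit{conditional
erasure}, it must be maximally mixed and independent of $BE$. Berta
\textit{et al}.\ proved that the least rate of noise for either task is the
conditional quantum mutual information (CQMI).

The hard part of their theorem is the existence of a protocol, which they
obtain from quantum state redistribution \cite{DY08,YD09}. The version they use
is due to Ye, Bai, and Wang \cite{YBW08} (see also \cite{O08}). It compresses
$A^n$ to its typical subspace, applies the decoupling theorem twice, and builds
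an encoder and a decoder with Uhlmann's theorem. Sharma later showed that one
can bypass redistribution by quoting a R\'{e}nyi-entropy decoupling theorem
directly \cite{S19}. In both arguments the work is done by the decoupling
theorem, and hence by the second moments of a Haar-random unitary or a
two-design. Another route to redistribution combines the convex-split lemma
with position-based decoding \cite{AJW18,AJ22}. It needs separate covering and
packing estimates, the analysis of a coherent decoding measurement, and the
asymptotics of two one-shot relative entropies.

In this paper, we derive the protocol from a more basic fact, the quantum
one-time pad: a uniformly random Heisenberg--Weyl operator replaces a system by
the maximally mixed state.

\section{Main result}

We give a new proof of the main result of \cite{BBMW}, namely Theorems~4 and~7
there. For every finite-dimensional state $\rho_{ABE}$, the deconstruction cost
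and the conditional erasure cost equal
\begin{equation}
I(A;B|E)_\rho=H(A|E)_\rho-H(A|BE)_\rho .
\end{equation}
See Theorems~\ref{thm:main} and~\ref{thm:region}; the latter includes the rate
region for conditional erasure. Remark~\ref{rem:flat} explains why ``maximally
mixed'' has to mean ``maximally mixed on a subspace'' in that task.

The idea is as follows. Apply to $A^n$ one of $N$ randomly drawn
Heisenberg--Weyl operators, and let an observer hold $A^n$ and some other
systems $X^n$. There is a threshold at $N\approx2^{nr_X}$, where
\begin{equation}
r_X\equiv\log|A|-H(A|X).\label{eq:threshold}
\end{equation}
Above the threshold, $A^n$ is decoupled from $X^n$. Below it, the observer can
tell which operator was applied. Thus noise at rate $r_{BE}$ decouples $A^n$
from $B^nE^n$. But noise at rate $r_E$ is free: Alice lets a maximally mixed
catalyst choose the operator, and because the choice is legible from $A^nE^n$,
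she can reset the catalyst reversibly. She pays only for the remainder,
\begin{equation}
r_{BE}-r_E=I(A;B|E)_\rho.\label{eq:difference}
\end{equation}

The proof is short because the two sides of the threshold concern
complementary marginals of one pure state. These marginals have the same
purity, so one calculation settles both (Lemma~\ref{lem:purity}). Typical
projectors and a single use of Uhlmann's theorem then give the protocol.

Several of the ideas have appeared before. The closest argument is Sharma's
\cite{S19}, whose protocol also consists of a fixed Uhlmann unitary followed by
noise. Subtracting a packing rate from a covering rate is the strategy of
\cite{AJW18}, and related nested codes appear in \cite{YD09,SWW20}. The
second-moment estimate above the threshold goes back to
\cite[Lemma~A.1]{HLSW04}, and decoupling with pairwise independent
Heisenberg--Weyl operators is in \cite{AJ22}. Resetting a mixed register with
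the help of side information is the subject of \cite{dR11} and of
\cite[Section~7.2]{FBB21}, where it is done by position-based decoding.
Replacing a decoder for classical data by a decoupling condition is the
approach of \cite{RR11,DST14}. Our contribution is to obtain both halves of the
protocol from the same two-term formula, which needs only the one-time pad. The
lower bound in Section~\ref{sec:converse} is a condensed form of the arguments
in \cite{BBMW}.

Section~\ref{sec:background} lists the textbook facts that we use, and
Section~\ref{sec:models} defines state deconstruction. We prove the lower bound
in Section~\ref{sec:converse} and construct the protocol in
Section~\ref{sec:achievability}. Section~\ref{sec:erasure} treats conditional
erasure, and Section~\ref{sec:discussion} concludes.

\section{Background\label{sec:background}}

The facts in this section are standard (see, e.g., \cite{W17}). No other
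results are assumed.

\subsection{Basics of quantum information}

All systems are finite dimensional, $|S|$ is the dimension of $S$, and
logarithms are binary. We write $\pi_S=I_S/|S|$, and $|\Phi\rangle$ for a
maximally entangled vector. For a vector $|\chi\rangle$, not necessarily
normalized, we set $\chi=|\chi\rangle\langle\chi|$ and indicate marginals by
subscripts. Complementary marginals of $\chi$ have the same nonzero
eigenvalues.

The trace distance $T(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$ does not
increase under channels. It is related to the fidelity
$F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$ by \cite{FG99}
\begin{equation}
1-\sqrt F\leq T\leq\sqrt{1-F}.\label{eq:FvdG}
\end{equation}
Combined with \eqref{eq:FvdG}, Uhlmann's theorem \cite{U76} says that for any
pure states $\alpha_{SS'}$ and $\beta_{SS'}$ there is a unitary $U$ on $S'$
with
\begin{equation}
T(U\alpha_{SS'}U^\dag,\beta_{SS'})\leq\sqrt{2T(\alpha_S,\beta_S)}.
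\label{eq:uhlmann}
\end{equation}

The Heisenberg--Weyl operators on a system $S$ of dimension $D$ are labeled by
$u=(j,k)\in\mathbb{Z}_D^2$ and act as
$W_u|s\rangle=e^{2\pi iks/D}|s+j\rangle$. Up to a phase, $W_uW_v=W_{u+v}$. The
one-time pad is the identity
\begin{equation}
\frac{1}{D^2}\sum_uW_u\tau_{SX}W_u^\dag=\pi_S\otimes\tau_X .\label{eq:pad}
\end{equation}
The $D^2$ vectors $(W_u\otimes I)|\Phi\rangle$ form the Bell basis, an
orthonormal basis of maximally entangled vectors.

\subsection{Entropy and conditional quantum mutual information}

We write $H(S)_\tau=H(\tau_S)=-\Tr\tau_S\log\tau_S$, $H(S|X)=H(SX)-H(X)$, and
$I(S;X)=H(S)-H(S|X)$. We have $H(S|X)\leq\log|S|$, so that $r_X\geq0$. If
$\psi_{ABER}$ purifies $\rho_{ABE}$, then $H(A|R)=-H(A|BE)$ and
\begin{equation}
I(A;B|E)=H(A|E)+H(A|R)=I(A;B|R).\label{eq:duality}
\end{equation}
By strong subadditivity \cite{LR73}, the CQMI is nonnegative, and a channel
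acting on $X$ cannot decrease $H(S|X)$. For a mixture of at most $M$ states,
\begin{equation}
0\leq H\Big(\sum_ip_i\tau^i\Big)-\sum_ip_iH(\tau^i)\leq\log M.
\label{eq:mixing}
\end{equation}
The continuity bound of \cite{AF04} and \cite[Lemma~2]{Win16} implies that
\begin{equation}
|H(S|X)_\alpha-H(S|X)_\beta|\leq2T(\alpha,\beta)\log|S|+2 .\label{eq:AFW}
\end{equation}

\subsection{Typical projectors}

Given $\tau_X$ and $\gamma>0$, let $\Pi_X$ project onto the eigenvectors of
$\tau_X^{\otimes n}$ whose eigenvalues lie between $2^{-n[H(X)+\gamma]}$ and
$2^{-n[H(X)-\gamma]}$. Then
\begin{equation}
\begin{aligned}
\rank\Pi_X&\leq2^{n[H(X)+\gamma]},\\
\Pi_X\tau_X^{\otimes n}\Pi_X&\leq2^{-n[H(X)-\gamma]}\,\Pi_X,
\end{aligned}
\label{eq:typical}
\end{equation}
and $\Tr\Pi_X\tau_X^{\otimes n}\to1$ by the law of large numbers.

\section{State deconstruction protocol\label{sec:models}}

We recall the two models of noise from \cite{BBMW}. In each, Alice starts from
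$\rho_{ABE}^{\otimes n}\otimes\theta_{A'}$, with a catalyst $\theta_{A'}$ of
her choice, and produces a state $\omega_{A_1B^nE^n}$. Her operation is an
$(n,M,\varepsilon)$ deconstruction protocol if it uses noise at most $M$, as
specified below, and if
\begin{align}
F(\omega_{B^nE^n},\rho_{BE}^{\otimes n})&\geq1-\varepsilon,
\label{eq:disturb}\\
F(\omega_{A_1B^nE^n},\mathcal{R}(\omega_{B^nE^n}))&\geq1-\varepsilon
\label{eq:recover}
\end{align}
for some channel $\mathcal{R}_{E^n\to A_1E^n}$. These are the conditions of
\textit{negligible disturbance} and \textit{local recoverability}.

\begin{definition}[Deconstruction cost]
\label{def:cost}A rate $\kappa$ is achievable if, whenever
$\varepsilon\in(0,1)$ and $\delta>0$, protocols with parameters
$(n,2^{n[\kappa+\delta]},\varepsilon)$ exist for all large $n$. The cost
$\mathcal{D}(A;B|E)_\rho$ is the infimum of the achievable rates.
\end{definition}

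\subsection{The two models}

In the \textit{local unitary randomizing model}, Alice applies a unitary $U^i$
to $A^nA'E^n$ with probability $p_i$, where $i$ takes at most $M$ values. Her
output system is $A_1=A^nA'$.

In the \textit{Landauer--Bennett erasure model}, she applies one unitary
$A^nA'E^n\to A_1A_2E^n$ and discards $A_2$, where $|A_2|^2\leq M$.

\subsection{Passing between the models\label{sec:convert}}

We need two conversions from \cite{MBDRC17,BBMW,BBMWletter}, and we include
their proofs.

First, instead of discarding $A_2$, Alice can apply one of its $|A_2|^2$
Heisenberg--Weyl operators uniformly at random. By \eqref{eq:pad}, the output
is $\pi_{A_2}\otimes\omega$.

Second, suppose that she applies one of $M$ unitaries $U^i$ uniformly at
random, where $M$ is a perfect square. Add to the catalyst two systems $G$ and
$G'$ of dimension $\sqrt M$ in the state
$\pi_G\otimes\pi_{G'}=\frac1M\sum_i\Phi^i_{GG'}$, where $\Phi^i$ runs over the
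Bell basis. She can then apply the single unitary
$\sum_i\Phi_{GG'}^i\otimes U^i$ and discard $A_2=G$. Since
$\Tr_G\Phi^i=\pi_{G'}$ for every $i$, the output is $\pi_{G'}\otimes\omega$.

Both conversions preserve $M$. They also preserve \eqref{eq:disturb} and
\eqref{eq:recover}, because the recovery channel can prepare the extra factor.

\section{CQMI is a lower bound on the deconstruction cost\label{sec:converse}}

\begin{theorem}
\label{thm:converse}In either model, every $(n,M,\varepsilon)$ deconstruction
protocol for $\rho_{ABE}$ satisfies
\begin{equation}
nI(A;B|E)_\rho\leq\log M+4n\sqrt\varepsilon\log|B|+2 .
\end{equation}
Consequently, $\mathcal{D}(A;B|E)_\rho\geq I(A;B|E)_\rho$.
\end{theorem}

\begin{proof}
By the first conversion above, we may assume that $\omega=\sum_ip_i\omega^i$
with $\omega^i=U^i(\rho^{\otimes n}\otimes\theta)U^{i\dag}$. Let
$\tau=\mathcal{R}(\rho_{BE}^{\otimes n})$. From \eqref{eq:disturb},
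\eqref{eq:recover}, and \eqref{eq:FvdG} we get
$T(\omega,\tau)\leq2\sqrt\varepsilon$. With
$f=4n\sqrt\varepsilon\log|B|+2$, we then have
\begin{align}
nH(B|E)_\rho&\leq H(B^n|A_1E^n)_\tau\nonumber\\
&\leq H(B^n|A_1E^n)_\omega+f\nonumber\\
&\leq\sum_ip_iH(B^n|A_1E^n)_{\omega^i}+\log M+f\nonumber\\
&=nH(B|AE)_\rho+\log M+f .
\end{align}
The first step is data processing, and the second is \eqref{eq:AFW}. The third
applies the upper bound in \eqref{eq:mixing} to $A_1B^nE^n$ and the lower bound
to $A_1E^n$. The last holds because $U^i$ acts only on the conditioning
systems and $\theta$ is uncorrelated. Finally, $H(B|E)-H(B|AE)=I(A;B|E)$.
Dividing by $n$ and letting $n\to\infty$ and then $\varepsilon,\delta\to0$
gives the bound on the cost.
\end{proof}

\section{From a purity calculation to state deconstruction
\label{sec:achievability}}

\subsection{The purity calculation}

A list $\mathbf{u}=(u_1,\ldots,u_N)$ of Heisenberg--Weyl labels for a system
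$S$ defines a channel and an isometry $S\to JS$ that dilates it:
\begin{align}
\mathcal{W}_{\mathbf{u}}(\tau)&=\frac1N\sum_{j=1}^NW_{u_j}\tau W_{u_j}^\dag,\\
V_{\mathbf{u}}&=\frac1{\sqrt N}\sum_{j=1}^N|j\rangle_J\otimes W_{u_j}.
\end{align}

\begin{lemma}
\label{lem:purity}Let $u_1,\ldots,u_N$ be uniform and pairwise independent. For
any vector $|\chi\rangle_{SXY}$, the vector
$|\xi\rangle=V_{\mathbf{u}}|\chi\rangle$ satisfies
\begin{align}
\Ex\|\xi_{SX}-\pi_S\otimes\chi_X\|_2^2&\leq\frac{\Tr\chi_Y^2}{N},
\label{eq:HS-a}\\
\Ex\|\xi_{JY}-\pi_J\otimes\chi_Y\|_2^2&\leq\frac{\Tr\chi_X^2}{|S|},
\label{eq:HS-b}
\end{align}
where $\|\Delta\|_2^2=\Tr\Delta^\dag\Delta$.
\end{lemma}

\begin{proof}
Expand the square of $\xi_{SX}=\mathcal{W}_{\mathbf{u}}(\chi_{SX})$ into $N^2$
terms, each with weight $1/N^2$. The $N$ diagonal terms have trace
$\Tr\chi_{SX}^2=\Tr\chi_Y^2$. By pairwise independence and \eqref{eq:pad}, the
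others have expected trace $\Tr(\pi_S\otimes\chi_X)^2=\Tr\chi_X^2/|S|$. Since
$SX$ and $JY$ are complementary,
\begin{equation}
\Ex\Tr\xi_{JY}^2=\Ex\Tr\xi_{SX}^2\leq
\frac{\Tr\chi_Y^2}{N}+\frac{\Tr\chi_X^2}{|S|}.\label{eq:purity}
\end{equation}
The isometry acts only on $S$, so $\xi_X=\chi_X$ and $\xi_Y=\chi_Y$. Expanding
the norms therefore gives
\begin{align}
\|\xi_{SX}-\pi_S\otimes\chi_X\|_2^2&=\Tr\xi_{SX}^2-\Tr\chi_X^2/|S|,\\
\|\xi_{JY}-\pi_J\otimes\chi_Y\|_2^2&=\Tr\xi_{JY}^2-\Tr\chi_Y^2/N .
\end{align}
Each line cancels one term of \eqref{eq:purity} and leaves the other.
\end{proof}

\medskip

For many copies, the two bounds become the two sides of the threshold
\eqref{eq:threshold}.

\begin{lemma}
\label{lem:threshold}Fix a pure state $\psi_{AXY}$ and $\delta>0$. For each
$n$, let $\mathbf{u}$ consist of $N=N_n$ uniform, pairwise independent labels
for $S=A^n$, and let $|\phi\rangle=V_{\mathbf{u}}|\psi\rangle^{\otimes n}$.
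\begin{enumerate}
\item[(a)] If $N\geq2^{n[r_X+\delta]}$ for all large $n$, then
\[
\Ex\,T(\phi_{A^nX^n},\pi_{A^n}\otimes\psi_X^{\otimes n})\to0 .
\]
\item[(b)] If $N\leq\max\{1,2^{n[r_X-\delta]}\}$ for all large $n$, then
\[
\Ex\,T(\phi_{JY^n},\pi_J\otimes\psi_Y^{\otimes n})\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The distance in (b) is zero when $N=1$, so there we may assume that
$N\leq2^{n[r_X-\delta]}$. Take typical projectors for $\psi_X$ and $\psi_Y$
with $\gamma=\delta/4$, and set
\begin{equation}
|\chi\rangle=(\Pi_X\otimes\Pi_Y)|\psi\rangle^{\otimes n},\qquad
|\xi\rangle=V_{\mathbf{u}}|\chi\rangle .
\end{equation}
The two projectors commute and each has probability tending to one, so
$\|\chi-\psi^{\otimes n}\|_1\to0$. As $V_{\mathbf{u}}$ is an isometry, it is
enough to prove both claims with $\chi,\xi$ in place of
$\psi^{\otimes n},\phi$.

We have $\chi_{X^n}\leq\Pi_X\psi_X^{\otimes n}\Pi_X$, so \eqref{eq:typical}
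gives $\Tr\chi_{X^n}^2\leq2^{-n[H(X)-\gamma]}$, and likewise for $Y$. The
operators inside the norms in \eqref{eq:HS-a} and \eqref{eq:HS-b} are supported
on $I_{A^n}\otimes\Pi_X$ and $I_J\otimes\Pi_Y$. Their ranks are thus at most
$|A|^n2^{n[H(X)+\gamma]}$ and $N2^{n[H(Y)+\gamma]}$. Now use
Lemma~\ref{lem:purity}, the Cauchy--Schwarz inequality
$\|\Delta\|_1^2\leq\rank(\Delta)\|\Delta\|_2^2$, and
$r_X=\log|A|+H(X)-H(Y)$:
\begin{align}
\Ex\|\xi_{A^nX^n}-\pi_{A^n}\otimes\chi_{X^n}\|_1^2
&\leq2^{n[r_X+2\gamma]}/N,\\
\Ex\|\xi_{JY^n}-\pi_J\otimes\chi_{Y^n}\|_1^2
&\leq N/2^{n[r_X-2\gamma]} .
\end{align}
The first bound is at most $2^{-n\delta/2}$ in case (a), and so is the second
in case (b).
\end{proof}

\subsection{The protocol}

\begin{theorem}
\label{thm:protocol}Fix $\rho_{ABE}$, $\delta>0$, and integers
$M=M_n\geq2^{n[I(A;B|E)+3\delta]}$. For each $n$ there are a system $C$ with
$|C|\leq2^{nr_E}$, a unitary $U$ on $CA^nE^n$, and a list $\mathbf{u}$ of $M$
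labels for $A^n$, such that
\begin{equation}
\omega=\mathcal{W}_{\mathbf{u}}
\big(U(\pi_C\otimes\rho_{ABE}^{\otimes n})U^\dag\big)\label{eq:protocol}
\end{equation}
satisfies
\begin{equation}
t_n\equiv T\big(\omega,\,|0\rangle\langle0|_C\otimes\pi_{A^n}\otimes
\rho_{BE}^{\otimes n}\big)\to0 .\label{eq:target}
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi_{ABER}$ purify $\rho_{ABE}$, and set
\begin{equation}
|C|=K=\max\{1,\lfloor2^{n[r_E-\delta]}\rfloor\}.
\end{equation}
Then $\frac122^{n[r_E-\delta]}\leq K\leq2^{nr_E}$, and \eqref{eq:difference}
gives $KM\geq2^{n[r_{BE}+\delta]}$ for $n\geq1/\delta$. Draw labels
$v_1,\ldots,v_K$ and $u_1,\ldots,u_M$ independently and uniformly. With
$|\phi\rangle=V_{\mathbf{v}}|\psi\rangle^{\otimes n}$, define
\begin{align}
e_1&=T(\phi_{JB^nR^n},\,\pi_J\otimes\psi_{BR}^{\otimes n}),\\
e_2&=T(\mathcal{W}_{\mathbf{u}}\mathcal{W}_{\mathbf{v}}
(\rho_{ABE}^{\otimes n}),\,\pi_{A^n}\otimes\rho_{BE}^{\otimes n}).
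\end{align}

Lemma~\ref{lem:threshold}(b), with $X=E$ and $Y=BR$, gives $\Ex e_1\to0$. The
channel $\mathcal{W}_{\mathbf{u}}\mathcal{W}_{\mathbf{v}}$ corresponds to the
$KM$ labels $u_m+v_k$. These are uniform and pairwise independent: for two of
them with different $m$, condition on $\mathbf{v}$, and otherwise condition on
$\mathbf{u}$. So Lemma~\ref{lem:threshold}(a), with $X=BE$ and $Y=R$, gives
$\Ex e_2\to0$. For each $n$, fix lists for which $e_1+e_2$ is at most its
expectation.

The vectors $|\Phi\rangle_{CJ}|\psi\rangle^{\otimes n}$ and
$|0\rangle_C|\phi\rangle$ have marginals on $JB^nR^n$ at distance $e_1$. By
\eqref{eq:uhlmann}, a unitary $U$ on the remaining systems $CA^nE^n$ takes the
first to within $\sqrt{2e_1}$ of the second. Tracing out $JR^n$, we find that
\begin{equation}
T\big(U(\pi_C\otimes\rho^{\otimes n})U^\dag,\,
|0\rangle\langle0|_C\otimes\mathcal{W}_{\mathbf{v}}(\rho^{\otimes n})\big)
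\leq\sqrt{2e_1}.
\end{equation}
That is, $U$ supplies the noise $\mathcal{W}_{\mathbf{v}}$ for free. Applying
$\mathcal{W}_{\mathbf{u}}$ to both states and using the triangle inequality
gives $t_n\leq\sqrt{2e_1}+e_2\to0$.
\end{proof}

\medskip

The first half of the main result now follows.

\begin{theorem}
\label{thm:main}For every finite-dimensional state $\rho_{ABE}$, and in either
model,
\begin{equation}
\mathcal{D}(A;B|E)_\rho=I(A;B|E)_\rho .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converse} is the lower bound. For the upper bound, apply
Theorem~\ref{thm:protocol} with
\begin{equation}
M=\big\lceil2^{n[I(A;B|E)+3\delta]/2}\big\rceil^2 .\label{eq:M}
\end{equation}
The operation \eqref{eq:protocol} is a uniform mixture of the $M$ unitaries
$W_{u_m}U$, with catalyst $\pi_C$ and $A_1=CA^n$. Put
$\sigma_{A_1}=|0\rangle\langle0|_C\otimes\pi_{A^n}$. By \eqref{eq:target},
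\begin{equation}
\begin{aligned}
T(\omega_{B^nE^n},\rho_{BE}^{\otimes n})&\leq t_n,\\
T(\omega,\sigma_{A_1}\otimes\omega_{B^nE^n})&\leq2t_n .
\end{aligned}
\label{eq:final}
\end{equation}
Let $\mathcal{R}$ append $\sigma_{A_1}$. Then \eqref{eq:FvdG} gives
\eqref{eq:disturb} and \eqref{eq:recover} with $\varepsilon=4t_n\to0$. Since
$\delta$ is arbitrary, the rate $I(A;B|E)_\rho$ is achievable. The second
conversion in Section~\ref{sec:convert} carries the protocol over to the
Landauer--Bennett model.
\end{proof}

\section{Conditional erasure\label{sec:erasure}}

Call a state \textit{flat} if it is maximally mixed on a subspace. A
conditional erasure protocol has a flat catalyst $\theta_{A'}$ and satisfies
\eqref{eq:disturb} together with
\begin{equation}
F(\omega_{A_1B^nE^n},\sigma_{A_1}\otimes\omega_{B^nE^n})\geq1-\varepsilon
\label{eq:decoupled}
\end{equation}
for a flat state $\sigma_{A_1}$. It is in particular a deconstruction protocol.
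The conditional erasure cost is defined as in Definition~\ref{def:cost}.

In the Landauer--Bennett model, Ref.~\cite{BBMW} calls $M$ the \textit{active}
noise and also keeps track of the \textit{passive} noise, which is the net
consumption of mixedness. Let $a=\rank\theta_{A'}$ and
$a_1=\rank\sigma_{A_1}$. The protocol has parameters $(n,M,L,\varepsilon)$ if
\begin{equation}
|A_2|^2\leq M,\qquad(a/a_1)^2\leq L .
\end{equation}
A pair $(R_A,R_P)$ is achievable if, whenever $\varepsilon\in(0,1)$ and
$\delta>0$, protocols with parameters
$(n,2^{n[R_A+\delta]},2^{n[R_P+\delta]},\varepsilon)$ exist for all large $n$.

\begin{remark}
\label{rem:flat}Ref.~\cite{BBMW} calls $\theta_{A'}$ and $\sigma_{A_1}$
maximally mixed without mentioning subspaces, while its companion
\cite{BBMWletter} specifies a subspace for $\sigma_{A_1}$ and allows any
catalyst. The theorem needs subspaces in both places. Suppose that
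$\sigma_{A_1}$ had to have full rank, and let $A$ be a pure qubit with $B$ and
$E$ trivial. Then $\rank\omega_{A_1}\leq|A'||A_2|$ and $|A_1||A_2|=2^n|A'|$, so
the fidelity in \eqref{eq:decoupled} is at most $|A_2|^2/2^n$. The cost would
be at least one, although the CQMI is zero. Suppose instead that $\theta_{A'}$
had to have full rank. Then $a_1\leq|A|^na$, so $R_P\geq-2\log|A|$, whereas the
region below contains pairs with arbitrarily negative $R_P$.
\end{remark}

\subsection{Optimal rate region}

\begin{theorem}
\label{thm:region}Let $\psi_{ABER}$ purify a finite-dimensional state
$\rho_{ABE}$. With flat states as above, the conditional erasure cost is
$I(A;B|E)_\rho=I(A;B|R)_\psi$ in either model. In the Landauer--Bennett model,
the pair
\begin{equation}
\big(I(A;B|R)_\psi,\ I(A;E)_\psi-I(A;R)_\psi\big)\label{eq:corner}
\end{equation}
is achievable with a catalyst of full rank, and $(R_A,R_P)$ is achievable if
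and only if
\begin{align}
R_A&\geq I(A;B|R)_\psi,\label{eq:region1}\\
R_A+R_P&\geq2H(A|R)_\psi.\label{eq:region2}
\end{align}
\end{theorem}

\begin{proof}
We begin with achievability. By \eqref{eq:final}, the protocol in the proof of
Theorem~\ref{thm:main} already performs conditional erasure. Its
Landauer--Bennett form has catalyst $\pi_C\otimes\pi_G\otimes\pi_{G'}$ and flat
output $|0\rangle\langle0|_C\otimes\pi_{A^n}\otimes\pi_{G'}$. Hence $a=|C|M$,
$a_1=|A|^n\sqrt M$, and
\begin{equation}
(a/a_1)^2=M|C|^2/|A|^{2n}\leq M2^{-2nH(A|E)} .
\end{equation}
With $M$ as in \eqref{eq:M}, this achieves $R_A=I(A;B|E)$ and
$R_P=I(A;B|E)-2H(A|E)$. By \eqref{eq:duality}, this is the pair
\eqref{eq:corner}, and it meets \eqref{eq:region1} and \eqref{eq:region2} with
equality.

For $s\geq0$, add to the catalyst a maximally entangled state of Schmidt rank
$q=\lceil2^{ns/2}\rceil$. Discard one half and keep the other. This multiplies
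$|A_2|$ and $a_1$ by $q$ and leaves $a$ unchanged, so it moves the rate pair by
$(s,-s)$. Since $R_P$ can always be increased, the whole region is achievable.

For the converse, Theorem~\ref{thm:converse} gives the lower bound on the cost
and \eqref{eq:region1}. We prove \eqref{eq:region2} by counting dimensions.
Take an $(n,M,L,1/64)$ protocol with unitary $U$, and fix $\gamma>0$. Let $P_0$
be the tensor product of the typical projector $\Pi_{ABE}$ and the support
projector of $\theta_{A'}$. Let $P$ be the support projector of
$\Tr_{A_2}UP_0U^\dag$. Then $UP_0U^\dag\leq P\otimes I_{A_2}$ and
\begin{equation}
\rank P\leq|A_2|\rank P_0\leq|A_2|\,a\,2^{n[H(ABE)+\gamma]}.\label{eq:rankP}
\end{equation}
Therefore, with $o(1)$ terms that depend only on $\rho$ and $\gamma$,
\begin{align}
1-o(1)&\leq\Tr P\omega\nonumber\\
&\leq\Tr P(\sigma_{A_1}\otimes\rho_{BE}^{\otimes n})+\tfrac14\nonumber\\
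&\leq\frac{\rank P}{a_1}\,2^{-n[H(BE)-\gamma]}+o(1)+\tfrac14\nonumber\\
&\leq\sqrt{ML}\;2^{-n[H(A|R)-2\gamma]}+o(1)+\tfrac14 .
\end{align}
The first step holds because $P_0$ has probability $1-o(1)$ in the input state.
The second uses
$T(\omega,\sigma_{A_1}\otimes\rho_{BE}^{\otimes n})\leq2\sqrt\varepsilon=1/4$,
which follows from \eqref{eq:disturb}, \eqref{eq:decoupled}, and
\eqref{eq:FvdG}. The third splits $\rho_{BE}^{\otimes n}$ into its typical and
atypical parts and applies \eqref{eq:typical}. The fourth uses
\eqref{eq:rankP} and $H(A|BE)=-H(A|R)$. Thus
$\sqrt{ML}\geq\frac122^{n[H(A|R)-2\gamma]}$ for large $n$. As $\gamma$ and
$\delta$ are arbitrary, \eqref{eq:region2} follows.
\end{proof}

\section{Discussion\label{sec:discussion}}

We have derived the deconstruction cost, the conditional erasure cost, and the
rate region of \cite{BBMW} without appeal to any coding theorem. The only
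random-coding estimate is \eqref{eq:purity}. It resembles the two-term formula
for the mean purity of a subsystem of a random pure state \cite{Lub78}, but
pairwise independent Heisenberg--Weyl operators suffice to produce it. The CQMI
appears as the gap between two values of the same threshold, one for an
observer who holds $E$ and one for an observer who holds $BE$.

The error $t_n$ decays exponentially for each fixed $\delta$, since Hoeffding's
inequality makes the atypical weights in Lemma~\ref{lem:threshold}
exponentially small. The price of the simplification lies in the gross size of
the catalyst, which Theorems~\ref{thm:main} and~\ref{thm:region} do not count.
Our Landauer--Bennett protocol borrows about $r_{BE}$ maximally mixed qubits
per copy, compared with $I(A;E)/2$ for the protocol based on \cite{YBW08}. The
net rates agree. We have not addressed the question from \cite{BBMW} of whether
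deconstruction at rate $I(A;B|E)$ is always possible without a catalyst.

\end{document}
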